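\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\pf}{\vspace{3mm}\noindent{\bf Proof.} }

\begin{document}
\title{Asymmetric Simple Exclusion Process and the Sign Problem
of Modified Random Matrix Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagao and Sasamoto expressed the current distribution of the totally
asymmetric simple exclusion process, with $N$ particles in an arbitrary
initial configuration, as an integral of random matrix type. The
integrand has mass one but need not be positive. We estimate its $L^1$
norm in the range where the formula needs no analytic continuation. For
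every deterministic initial condition which has a macroscopic profile
with positive density at the front, the logarithm of the norm is of
order $N^2$ whenever the profile delays the current macroscopically in
comparison with the step. For a uniform density this happens to the left
of the critical position of the current fluctuation. That position is
optimal for the densities $1/d$, $d=3,4,\ldots$: to the right of it, the
norm for equally spaced particles tends to one. To the left of it, the
norm also diverges for every superposition which stays within
$o(\sqrt N)$ of the uniform profile, and the order $\sqrt N$ is sharp.
\end{abstract}

[Keywords: asymmetric exclusion process, random matrices, signed measures]

\newpage

The totally asymmetric simple exclusion process (TASEP) is tied to random
matrices by a formula of Johansson \cite{J00}. For the step initial
condition, the time at which a given particle completes a given number of
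hops is distributed as the largest eigenvalue of the Laguerre unitary
ensemble (LUE).

Starting from Sch\"utz's Green function \cite{Sch}, Nagao and Sasamoto
\cite{NS} extended this formula to every configuration of $N$ particles,
and viewed the new integrand as a modified ensemble of random matrices.
For the asymptotic analysis they passed to a superposition of
configurations with a uniform density $\rho_-$. They found that the
current fluctuation changes at a critical position, as Pr\"ahofer and
Spohn had conjectured \cite{PS}.

For a fixed configuration, however, the integrand can be negative.
Closely related signed weights were introduced in \cite{Sa,BFPS} and have
become a standard tool \cite{BFS,MQR,As}. Their sign is immaterial in the
derivation of Fredholm determinants, but it decides whether a random
matrix really stands behind the formula. Other limitations of the link
between TASEP and random matrices are studied in \cite{FF}. We know of no
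published estimate of the size of the negative part.

In this paper we show that the obstruction is general and as large as it
can be. Theorem \ref{main} treats deterministic initial conditions with
any macroscopic profile that has positive density at the front. If the
profile delays the current, the negative mass is at least $\ee^{cN^2}$,
however the particles are arranged microscopically. For a uniform density
the delay sets in at the critical position. Theorem \ref{example} shows
that this position cannot be moved when $1/\rho_-$ is an integer: on its
other side, equally spaced particles give an ensemble whose negative mass
tends to zero. Theorem \ref{random} shows that, for a uniform density, a
superposition needs fluctuations of order $\sqrt N$ to remove the
obstruction. This is the order used in \cite{NS}. All the results concern
the range in which the formula of \cite{NS} is an ordinary integral.

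The main lower bound rests on an exchange of points, modelled on the
classical argument for Fekete points \cite{ST}. The example uses Faber
polynomials and Grunsky coefficients \cite{Po}, which also occur for
Coulomb gases \cite{JV}, and the treatment of linear statistics through
recurrence coefficients due to Breuer and Duits \cite{BD}. For
superpositions we resample the top curve, as Corwin and Hammond do for
line ensembles \cite{CH}.

We number the particles $q=0,1,\ldots,N-1$ from the right. Each hops to
the right at rate one when the next site is empty. Let $\ell_q$ be the
number of empty sites between the particles $q$ and $0$ at time $0$, so
that
\[
0=\ell_0\le\ell_1\le\cdots\le\ell_{N-1}=Y ,
\]
and let $n_q=q+\ell_q$ be their distance. We ask the leftmost particle to
make $M=Y+a$ hops. The current is then measured at the distance
$\alpha=a-N$ from the initial front. {\it We assume $a\ge N$ throughout}.
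This is the condition $M>y_N-y_1$ of \cite{NS}. Put
\[
g_b(t)=\frac{t^{b-1}\ee^{-t}}{(b-1)!},\qquad
\psi_q=g_{a+\ell_q}^{(N-1-q)},\qquad
\Delta(t)=\prod_{j<k}(t_k-t_j),
\]
where the superscript denotes a derivative. By Theorem 4 of \cite{NS},
the probability that the $M$ hops are completed by time $s$ is the
integral over $[0,s]^N$ of
\begin{equation}
\label{P}
P(t)=\frac{\Delta(t)}{\prod_{j=1}^N j!}\,
\det[\psi_{j-1}(t_k)]_{j,k=1}^N .
\end{equation}
The integral of $P$ over $[0,\infty)^N$ is one. We study
\[
\|P\|=\int_{[0,\infty)^N}|P(t)|\,\dd t .
\]
The number $\|P\|-1$ is twice the negative mass, and is also the $L^1$
distance from $P$ to the nearest probability density. If all $\ell_q$
vanish, $P$ is the LUE density
$P_0\propto\Delta(t)^2\prod_j t_j^\alpha\ee^{-t_j}$. Below, $c$ and $C$
in estimates are positive constants independent of $N$.

For ${\rm Re}\,\sigma<1$ and $v=\sigma/(1-\sigma)$, integration by parts
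gives
\begin{equation}
\label{laplace}
(-1)^{N-1-q}\int_0^\infty\ee^{\sigma t}\psi_q(t)\,\dd t
=\frac{\sigma^{N-1-q}}{(1-\sigma)^{a+\ell_q}}
=v^{N-1-q}(1+v)^{\alpha+1+n_q}.
\end{equation}
A first consequence is a monotonicity in the position (compare
\cite{KR}).

\begin{proposition}
\label{add}
Let $Z$ be an $N\times b$ matrix of independent standard complex
Gaussians. The Markov kernel which sends $t$ to the spectrum of
${\rm diag}(t)+ZZ^*$ maps $P$ to the same ensemble with $a$ replaced by
$a+b$. In particular $\|P\|$ is nonincreasing in $a$.
\end{proposition}

\pf
Regard $P$ as the eigenvalue density of a conjugation invariant signed
measure on Hermitian matrices $X$. Let $\Sigma$ be anti-Hermitian with
eigenvalues $\sigma_j$. By the Harish-Chandra--Itzykson--Zuber formula,
Andr\'eief's identity and (\ref{laplace}), the integral of
$\ee^{{\rm tr}\,\Sigma X}$ is
\[
\det[\sigma_j^{N-1-q}(1-\sigma_j)^{-a-\ell_q}]\big/\det[\sigma_j^{N-1-q}].
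\]
Adding $ZZ^*$ multiplies this Fourier transform by
$\prod_j(1-\sigma_j)^{-b}$.
\qed

\medskip
Next we compare $P$ with $P_0$. Let $\pi_n$ and $\varphi_n$ be the monic
and the orthonormal polynomials for the weight $t^\alpha\ee^{-t}$. By the
Rodrigues formula, $e_n=t^\alpha\ee^{-t}\pi_n/(\alpha+n)!$ has the
transform $v^n(1+v)^{\alpha+1}$. Hence
\begin{equation}
\label{expand}
\pm\psi_q=\sum_{p=-q}^{\ell_q}\binom{n_q}{q+p}e_{N-1+p},
\qquad \int_0^\infty e_n\pi_{n'}\,\dd t=n!\,\delta_{nn'} .
\end{equation}
The span $W$ of the functions $v^{-q}(1+v)^{n_q}$, $0\le q<N$, has a
unique basis of the form
\[
v^{-q}+\sum_{p=1}^{\ell_q}\beta_{qp}v^p,\qquad 0\le q<N .
\]
Since $e_n=\sqrt{n!/(\alpha+n)!}\,t^\alpha\ee^{-t}\varphi_n$, row
operations show that $R=P/P_0$ is
\begin{equation}
\label{R}
R=\frac{\det[\varphi_{N-1-q}(t_j)+\sum_pB_{qp}\varphi_{N-1+p}(t_j)]}
{\det[\varphi_{N-1-q}(t_j)]},\quad
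B_{qp}=\beta_{qp}\prod_{i=-q}^{p-1}\sqrt{\frac{N+i}{a+i}} .
\end{equation}
The constant factor is fixed by $\int RP_0=1$. Andr\'eief's identity and
Hadamard's inequality now give
\begin{equation}
\label{L2}
\|P\|^2\le\int R^2P_0=\det(1+BB^T)\le\prod_q\Big(1+\sum_pB_{qp}^2\Big).
\end{equation}

\begin{lemma}
\label{beta}
For every initial configuration, $\sum_p|\beta_{qp}|\le3^{n_q}$.
\end{lemma}

\pf
A Laurent polynomial $f$ with a pole of order less than $N$ is congruent
modulo $W$ to a unique polynomial vanishing at $0$. Let $[f]$ be the sum
of the moduli of the coefficients of that polynomial. This is a seminorm,
and $[v^{-q}]=\sum_p|\beta_{qp}|$.

Put $E(k,\ell)=v^{-k}(1+v)^{k+\ell}$. For $k<0\le k+\ell$ we have
$[E(k,\ell)]=2^{k+\ell}$, and for $k\ge0$ we have $[E(k,\ell_k)]=0$.
Moreover $E(k,\ell)=E(k,\ell-1)+E(k-1,\ell)$. As $\ell_k$ is
nondecreasing, induction gives $[E(k,\ell)]\le2^{k+\ell}$ for $k\ge0$ and
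$\ell\ge\ell_k$. It remains to apply this to
\[
v^{-q}=v^{-q}\big((1+v)-v\big)^{n_q}
=\sum_{j=0}^{n_q}(-1)^j\binom{n_q}{j}E(q-j,\ell_q).
\]
\qed

\medskip
We now let $N\to\infty$ and assume, for some constant $K$, that
\begin{equation}
\label{H}
a/N\to\gamma\in[1,\infty),\qquad
\ell_q\le Kq+o(N)\quad\text{uniformly in }q .
\end{equation}
The second condition is what we mean by a positive density at the front.

For a finite collection $t$ of points we write
$\nu_t=N^{-1}\sum_j\delta_{t_j/N}$. Let $\mu_\gamma$ be the
Marchenko--Pastur law on $[(\sqrt\gamma-1)^2,(\sqrt\gamma+1)^2]$. It is
the limit of $\nu_t$ under $P_0$, and also when $t$ consists of the zeros
of $\pi_N$ \cite{KV}. Its potential
$U(u)=\int\log|u-s|\,\mu_\gamma(\dd s)$ is continuous, and on the support
\begin{equation}
\label{EL}
2U(u)=u-(\gamma-1)\log u+\Lambda(\gamma)-1,\qquad \Lambda(s)=s\log s-s .
\end{equation}
We shall also use the bound
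\begin{equation}
\label{lag}
\sqrt{n!/(n+r)!}\;t^{r/2}\ee^{-t/2}\,|L_n^{(r)}(t)|\le1
\qquad(t\ge0,\ \ n,r=0,1,\ldots)
\end{equation}
for the Laguerre polynomials. It holds because the left hand side is the
modulus of a matrix element of a unitary displacement operator \cite{CG}.

Fix an integer $K_0$ such that $m=K_0N\ge M+2N$. Let $\mathcal H$ be the
space of functions $f(t)\ee^{-t}$, where $f$ is a real polynomial of
degree at most $m$. In each variable, $P$ belongs to $\mathcal H$.

\begin{lemma}
\label{poly}
For $h\in\mathcal H$ the following hold.

(i) $\sup_{t\ge0}|h(t)|\le2(m+1)\int_0^\infty|h|\,\dd t$.

(ii) $|h(t)|\le\ee^{-t/2}\max_{[0,m]}|h|$ for $t\ge10m$.

(iii) For each $\epsilon>0$ there is a weak neighbourhood $\mathcal N$ of
$\mu_\gamma$, among finite measures, with the following property for
large $N$, uniformly in $h$. If $u_j\in[0,10m]$, $\nu_u\in\mathcal N$ and
$\Pi(t)=\prod_j((t-u_j)/N)$, then on $[0,10m]$
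\[
|\Pi(t)|\le\ee^{N(U(t/N)+\epsilon)},\qquad
\max|h\Pi|\ge\ee^{-\epsilon N}\max|h(t)|\ee^{NU(t/N)} .
\]
\end{lemma}

\pf
For (i), expand $h$ in the functions $L_n^{(0)}(2t)\ee^{-t}$, $n\le m$.
They are orthogonal, have squared norm $1/2$, and are bounded by one. For
(ii), Chebyshev's growth bound gives
$|f(t)|\le(4t/m)^m\ee^m\max_{[0,m]}|h|$, and $4\ee s\le\ee^{s/2}$ for
$s\ge10$.

For (iii), replace $\log|u-s|$ by $\log\max(|u-s|,\theta)$. This
increases the potential. For fixed $\theta$ the new potential depends
continuously on the measure in the supremum norm on $[0,10K_0]$. For
$\mu_\gamma$ it decreases to $U$ as $\theta\to0$, uniformly by Dini's
theorem. This proves the first inequality.

The truncation changes a potential by $O(\theta)$ in $L^1$. So for small
$\mathcal N$ we have $|\Pi(Nu)|\ge\ee^{N(U(u)-\epsilon/3)}$ outside a set
of $u$ of arbitrarily small measure. Take an interval of fixed length
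which contains the maximum point of $|h(Nu)|\ee^{NU(u)}$ and on which
$U(u)-u$ varies by at most $\epsilon/3$. By the Remez inequality
\cite{BE}, deleting a fraction $s\le1/2$ of the interval lowers the
supremum of $|f(Nu)|$ by a factor of at most $\ee^{Cm\sqrt s}$. This is
less than $\ee^{\epsilon N/3}$ for small $s$, and the second inequality
follows.
\qed

\medskip
The next lemma says that, unless its norm is already huge, $P$ cannot be
negligible near the Marchenko--Pastur law.

\begin{lemma}
\label{near}
Assume (\ref{H}), and that $\log\|P\|=o(N^2)$ along a sequence of $N$.
Along this sequence there are points $t\in[0,10m]^N$ such that
$\nu_t\to\mu_\gamma$ and $|P(t)|\ge\frac12(10m+2)^{-N}$.
\end{lemma}

\pf
Fix an integer $L\ge9^{K+2}K_0$ and use Proposition \ref{add} with
$b=LN$. We denote by $t'$ the new spectrum and by $P',P_0',R',B'$ the
objects with $a+b$ in place of $a$. In $B'$ each fraction under the
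square root in (\ref{R}) is at most $K_0/L$. By Lemma \ref{beta} and
(\ref{H}),
\[
\sum_p(B'_{qp})^2\le9^{n_q}(K_0/L)^q\le9^{o(N)-q}.
\]
Thus (\ref{L2}) gives $\int R'^2P_0'\le\ee^{o(N^2)}$.

For probability measures on $[0,\infty)$, let dist be the bounded
Lipschitz distance of their images under the square root. Given
$\epsilon>0$, we claim that there is $\epsilon'>0$ such that for large
$N$
\begin{equation}
\label{inj}
{\rm dist}(\nu_t,\mu_\gamma)\ge\epsilon\quad\Longrightarrow\quad
\mathbb E\,{\rm dist}(\nu_{t'},\mu_{\gamma+L})\ge2\epsilon' .
\end{equation}
Otherwise $\nu_{t'}\to\mu_{\gamma+L}$ in probability for a sequence of
such $t$. As $ZZ^*\ge0$, the measures $\nu_t$ are tight, and they have a
limit point $\nu\ne\mu_\gamma$. Write $S_\nu(z)=\int\nu(\dd s)/(z-s)$. By
the Marchenko--Pastur theorem \cite{MP,SB}, the transform $S$ of the
limit of $\nu_{t'}$ satisfies $S=S_\nu(z-L/(1-S))$. For
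$\mu_{\gamma+L}$ we also have $z=1/S+(\gamma+L)/(1-S)$. Therefore
$S_\nu(1/S+\gamma/(1-S))=S$, which for large imaginary $z$ identifies
$S_\nu$ with the transform of $\mu_\gamma$. This contradiction proves
(\ref{inj}).

The numbers $\sqrt{t'_j}$ are the singular values of the matrix
$({\rm diag}(\sqrt t),Z)$. By the Hoffman--Wielandt inequality,
${\rm dist}(\nu_{t'},\mu_{\gamma+L})$ is a Lipschitz function of $Z$ with
constant $1/N$. Let $A$ be the event that this distance is at most
$\epsilon'$. By Gaussian concentration, $A$ has probability at most
$\ee^{-cN^2}$ for every $t$ on the left of (\ref{inj}). Concentration
also gives $P_0'(A^c)\le\ee^{-cN^2}$, so that $\int_AP'\to1$ by the
Cauchy--Schwarz inequality. Proposition \ref{add} yields
\[
1-o(1)\le\int_{{\rm dist}(\nu_t,\mu_\gamma)<\epsilon}|P(t)|\,\dd t
+\ee^{-cN^2}\|P\| .
\]
Hence the integral is at least $1/2$ for large $N$. This remains true if
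$\epsilon$ tends to zero slowly enough.

A point of the domain of integration then has only $o(N)$ coordinates
above $10m$. By Lemma \ref{poly}(ii) we can move them into $[0,m]$ one at
a time, gaining a factor of at least $\ee^{t_j/2}$ in $|P|$ for each. The
empirical measure changes by $o(1)$. The integral is therefore at most
$(10m+1)^N$ times the supremum of $|P|$ over the points so obtained.
\qed

\medskip
We come to the main result.

\begin{theorem}
\label{main}
Consider deterministic initial conditions satisfying (\ref{H}), such that
$\ell_{\lfloor xN\rfloor}/N\to\eta(x)$ for $0<x<1$. If
\begin{equation}
\label{delay}
\sqrt{\gamma+\eta(x)}+\sqrt{1-x}>\sqrt\gamma+1
\qquad\text{for some }x\in(0,1),
\end{equation}
then $\ee^{cN^2}\le\|P\|\le\ee^{CN^2}$ for all large $N$.
\end{theorem}

\noindent
To leading order, the $M$ hops take the time $(\sqrt\gamma+1)^2N$ for the
step with the same front. For the profile $\eta$ they take at least
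$(\sqrt{\gamma+\eta(x)}+\sqrt{1-x})^2N$; see (\ref{lpp}) below. So
(\ref{delay}) says that the profile delays the current.

\pf
The upper bound follows from (\ref{L2}) and Lemma \ref{beta}, because
$|B_{qp}|\le|\beta_{qp}|$. Suppose that the lower bound fails, and pass
to a sequence on which $\log\|P\|=o(N^2)$. We shall move a small fraction
of the points given by Lemma \ref{near} so as to increase $|P|$ by a
factor $\ee^{cN^2}$.

As $\eta$ is nondecreasing, we may take $x$ in (\ref{delay}) to be a
point of continuity. We write $y=\eta(x)>0$. The inequality
(\ref{delay}) is reversed for large $\gamma$. By Proposition \ref{add} we
may therefore increase $a$ and assume that $\gamma>1$ and
\[
z:=(\sqrt\gamma+1)^2=(\sqrt{\gamma+y}+\sqrt{1-x})^2 .
\]
For small $\delta>0$ let $I=\{q_0,\ldots,q_1\}$ consist of
$k=\lfloor\delta N\rfloor$ consecutive integers, with
$q_0=\lfloor xN\rfloor$. We write $o_\delta$ for any quantity whose
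modulus has an upper limit, as $N\to\infty$, that tends to zero with
$\delta$. For example $k'=n_{q_1}-n_{q_0}$ is $o_\delta N$. Put
\[
\mathcal D_I(s)=\det[\psi_q(s_l)]_{q\in I,\,1\le l\le k}.
\]

First we bound the rows of $\mathcal D_I$ near the support of
$\mu_\gamma$. With $n=N-1-q$ and $r=\alpha+n_q$, the Rodrigues formula
and (\ref{lag}) give
\[
|\psi_q(t)|\le\sqrt{n!/(n+r)!}\;t^{r/2}\ee^{-t/2}\le1 .
\]
We combine this with (\ref{EL}) and Stirling's formula. The dependence on
$u=t/N$ reduces to $u^{N(x+y)/2}$, which is largest at the right end $z$
of the support. For $q\in I$ and $u$ within $\delta$ of the support,
\begin{gather}
\label{upper}
|\psi_q(Nu)|\,\ee^{NU(u)}\le\ee^{N(A_0+o_\delta)},\\
A_0=\tfrac12\big[\Lambda(1-x)-\Lambda(\gamma+y)+\Lambda(\gamma)-1
+(x+y)\log z\big].\notag
\end{gather}

Next we show that $\mathcal D_I$ is large somewhere. Put
$\omega(p)=\binom{n_{q_1}}{q_1+p}$. For $q\in I$ and
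$-q_1\le p\le\ell_{q_1}$,
\[
\frac1{\omega(p)}\binom{n_q}{q+p}=\frac{n_q!}{n_{q_1}!}
\prod_{j=q+1}^{q_1}(j+p)\prod_{j=\ell_q+1}^{\ell_{q_1}}(j-p)
\]
is a polynomial in $p$ of degree at most $k'$. By Lagrange interpolation,
its value at $p=-q'$, $q'\in I$, is a combination of its values at
$p=0,\ldots,k'$. The coefficients do not depend on $q$, and their moduli
add up to at most $2^{k'}\binom{2N}{k'}=\ee^{o_\delta N}$. Also
$\omega(-q')=\ee^{o_\delta N}$. The matrix
$[\binom{n_q}{q-q'}]_{q,q'\in I}$ is triangular with determinant one.
Expanding its columns, we find $p_1,\ldots,p_k\in\{0,\ldots,k'\}$ with
\[
\Big|\det\Big[\binom{n_q}{q+p_l}\Big]\Big|
\ge\ee^{-o_\delta kN}\prod_l\omega(p_l)
=\exp\Big\{kN\Big[(x+y)H\Big(\frac x{x+y}\Big)+o_\delta\Big]\Big\},
\]
where $H(u)=-u\log u-(1-u)\log(1-u)$. By (\ref{expand}),
\[
\int\mathcal D_I(s)\prod_l\frac{\pi_{N-1+p_l}(s_l)}{N^{N-1+p_l}}\,\dd s
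=\pm\det\Big[\binom{n_q}{q+p_l}\Big]
\prod_l\frac{(N-1+p_l)!}{N^{N-1+p_l}} .
\]
Each factor of the last product is $\ee^{N(-1+o_\delta)}$. By Lemma
\ref{poly}(ii), the modulus of the integral is at most $(10m+2)^k$ times
the maximum modulus of the integrand on $[0,10m]^k$. The zeros of
consecutive $\pi_n$ interlace, so Lemma \ref{poly}(iii) applies to the
zeros of $\pi_{N-1+p_l}$ with $\epsilon=o_\delta$. We obtain
\begin{gather}
\label{lower}
\max_{s\in[0,10m]^k}|\mathcal D_I(s)|\,\ee^{N\sum_lU(s_l/N)}
\ge\ee^{kN(A_1+o_\delta)},\\
A_1=(x+y)H\Big(\frac x{x+y}\Big)-1.\notag
\end{gather}

To compare the two constants, define $0<\rho'<\rho<1$ by
\[
1=z\rho^2,\quad\gamma=z(1-\rho)^2,\quad
1-x=z\rho'^2,\quad\gamma+y=z(1-\rho')^2 .
\]
Then $x+y=2z(\rho-\rho')$ and $x/(x+y)=(\rho+\rho')/2$. Hence
\begin{align}
A_1-A_0&=(x+y)H\Big(\frac x{x+y}\Big)
+\frac12\int_{1-x}^1\log\frac sz\,\dd s
+\frac12\int_\gamma^{\gamma+y}\log\frac sz\,\dd s\notag\\
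&=2z\int_{\rho'}^{\rho}
\Big[H\Big(\frac{\rho+\rho'}2\Big)-H(u)\Big]\dd u>0,
\label{gain}
\end{align}
because $H$ is strictly concave.

Finally we exchange points. Take $t$ from Lemma \ref{near}, and let
$\tilde\Delta$ be the Vandermonde product of the variables divided by
$N$. Start from a maximum point in (\ref{lower}) and choose
$s_1,\ldots,s_k$ anew, one after another. At the $l$th step we use the
second inequality of Lemma \ref{poly}(iii), the zeros of $\Pi$ being
$t_1,\ldots,t_N,s_1,\ldots,s_{l-1}$. The result is a point $s$ with
\begin{equation}
\label{in}
\big|\mathcal D_I(s)\,\tilde\Delta(t,s)/\tilde\Delta(t)\big|
\ge\ee^{kN(A_1+o_\delta)} .
\end{equation}
Now let $J\subset\{1,\ldots,N\}$ have $k$ elements. The ratio
$\tilde\Delta(t,s)/\tilde\Delta(t_{J^c},s)$ is, up to sign, a product of
$k$ polynomials $\Pi$ evaluated at the points of $t_J$. The zeros of each
differ from $t$ in at most $2k$ places. Only $o(N)$ of the $t_j/N$ are
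farther than $\delta$ from the support of $\mu_\gamma$, and there
$|\psi_q|\ee^{NU}\le\ee^{CN}$. So (\ref{upper}) and the first inequality
of Lemma \ref{poly}(iii) give, uniformly in $J$,
\begin{equation}
\label{out}
\big|\mathcal D_I(t_J)\,\tilde\Delta(t,s)/\tilde\Delta(t_{J^c},s)\big|
\le\ee^{kN(A_0+o_\delta)} .
\end{equation}

Let $\mathcal D$ be the $N\times N$ determinant in (\ref{P}). Since
$\mathcal D(t)\ne0$, the span of all the $\psi_q$ has a basis $h_j$ with
$h_j(t_i)=\delta_{ij}$, and $\psi_q=\sum_j\psi_q(t_j)h_j$. We have
$\det[h_j(s_l)]_{j\in J}=\pm\mathcal D(t_{J^c},s)/\mathcal D(t)$. The
Cauchy--Binet formula thus gives the Pl\"ucker relation
\[
\mathcal D_I(s)\,\mathcal D(t)
=\sum_{|J|=k}\pm\,\mathcal D_I(t_J)\,\mathcal D(t_{J^c},s).
\]
We multiply it by $\tilde\Delta(t,s)$ and insert (\ref{in}) and
(\ref{out}). It follows that
\[
\sup|P|\ge2^{-N}|P(t)|\,\ee^{kN(A_1-A_0+o_\delta)} .
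\]
By (\ref{gain}) and Lemma \ref{near}, this is at least $\ee^{cN^2}$ for a
small fixed $\delta$. But Lemma \ref{poly}(i), applied in each variable,
gives $\sup|P|\le(2m+2)^N\|P\|=\ee^{o(N^2)}$. This is a contradiction.
\qed

\medskip
Some condition at the front is needed. Suppose that $\ell_q=Y$ for all
$q\ge1$, with $Y$ of order $N$. Then (\ref{delay}) holds. However, the
rows other than $\psi_0$ form a Laguerre ensemble of size $N-1$, and an
expansion along the row $\psi_0$ gives $\|P\|\le\ee^{CN}$.

A uniform density $\rho_-$ corresponds to $\eta(x)=Dx$ with
$D=1/\rho_--1$. The left hand side of (\ref{delay}) is then concave in
$x$, and (\ref{delay}) holds exactly when $D>\sqrt\gamma$.

\begin{corollary}
\label{uniform}
Let $a/N\to\gamma$ and $\rho_-<1/(1+\sqrt\gamma)$. For all deterministic
initial conditions with $\ell_q=(1/\rho_--1)q+o(N)$ uniformly in $q$,
$\log\|P\|$ is of order $N^2$.
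\end{corollary}

The value $\rho_-=1/(1+\sqrt\gamma)$ is the critical one in Theorem 5 of
\cite{NS}. One might expect cancellations on both sides of it. Indeed $P$
takes negative values whenever $\ell_{N-2}<\ell_{N-1}$. In that case the
row $\psi_{N-1}$ dominates as $t_N\to\infty$, and its cofactor times
$\Delta(t_1,\ldots,t_{N-1})$ is a nonzero function with integral zero.
Nevertheless, equally spaced particles give an asymptotically positive
ensemble up to the critical value.

\begin{theorem}
\label{example}
Let $d\ge2$ be an integer, $n_q=dq$ and $a/N\to\gamma$. If
$\rho_-=1/d>1/(1+\sqrt\gamma)$, then $\|P\|\to1$.
\end{theorem}

\pf
Put $D=d-1$, so that $\gamma>D^2$. The space $W$ consists of polynomials
in $\zeta(v)=(1+v)^d/v$. We have
\[
Q(u,v):=\frac{\zeta(u)-\zeta(v)}{1/u-1/v}
=1-\sum_{i,j\ge1}\binom d{i+j}u^iv^j .
\]
Hence the Grunsky coefficients, defined by
$-\log Q=\sum_{q,p\ge1}b_{qp}u^qv^p$, are symmetric and nonnegative. The
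coefficient of $u^q$ in
\[
-\log\big(u\zeta(u)-u\zeta(v)\big)=-\log(1-u/v)-\log Q(u,v)
\]
is a polynomial of degree $q$ in $\zeta(v)$. This shows that
$\beta_{qp}=qb_{qp}\ge0$.

We first bound $B$. Expanding $\zeta^n$ in the basis
$v^{-q}+\sum_p\beta_{qp}v^p$ gives, for all $n,p\ge1$,
\[
\binom{dn}{n+p}=\sum_{q=1}^n\binom{dn}{n-q}\beta_{qp}.
\]
All the terms are nonnegative. Dividing by $\binom{dn}n$ and letting
$n\to\infty$, or keeping one term with $n=N-1$, we get respectively
\begin{equation}
\label{two}
\sum_q\beta_{qp}D^{-p-q}\le1,\qquad
\beta_{qp}\le\prod_{i=-q}^{p-1}\frac{DN-i}{N+i}\quad(q<N,\ p\le Dq).
\end{equation}
In particular $\beta_{qp}\le D^{p+q}$. For $p\le q$ we apply this to both
factors of $\beta_{qp}^2$. For $p>q$ we apply it to one factor, and the
second bound of (\ref{two}) to the other. In the two cases,
\[
B_{qp}^2\le D^{2(p+q)}\prod_{i=-q}^{p-1}\frac{N+i}{a+i},\qquad
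B_{qp}^2\le D^{p+q}\prod_{i=-q}^{p-1}\frac{DN-i}{a+i}.
\]
Pair $i$ with $-i$ and use $(u^2-i^2)/(a^2-i^2)\le u^2/a^2$ with $u=N$ or
$u=DN$, both of which are at most $a$. The unpaired factors have $i\le0$
in the first case and $i\ge0$ in the second, so they are at most $u/a$.
In both cases
\begin{equation}
\label{Bbound}
B_{qp}^2\le(D^2N/a)^{p+q}.
\end{equation}

For partitions $\kappa$ with at most $N$ parts, the symmetric polynomials
$\Phi_\kappa=\det[\varphi_{\kappa_i+N-i}(t_j)]/\det[\varphi_{N-i}(t_j)]$
have degree $|\kappa|$ and are orthonormal in $L^2(P_0)$. Write
$R=\sum_\kappa c^N_\kappa\Phi_\kappa$. By the Cauchy--Binet formula,
$\sum_\kappa\theta^{2|\kappa|}(c_\kappa^N)^2$ is the determinant in
(\ref{L2}) with $\theta^{p+q}B_{qp}$ in place of $B_{qp}$. By
(\ref{Bbound}) there is $\theta>1$ such that, for large $N$,
\begin{equation}
\label{tail}
\sum_\kappa\theta^{2|\kappa|}(c_\kappa^N)^2\le C .
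\end{equation}
The same formula and (\ref{R}) show that
$c_\kappa^N\to\gamma^{-|\kappa|/2}c_\kappa$. Here $c_\kappa$ is defined,
in terms of the Schur functions $s_\kappa$ and the power sums ${\sf p}_j$
\cite{Mac}, by
\begin{align*}
\sum_\kappa c_\kappa s_\kappa(v)
&=\frac{\det[\zeta(v_j)^q]}{\det[v_j^{-q}]}=\prod_{i<j}Q(v_i,v_j)\\
&=\exp\Big\{-\frac12\sum_{i,j}b_{ij}
({\sf p}_i{\sf p}_j-{\sf p}_{i+j})\Big\}.
\end{align*}

Next we compute the moments of linear statistics. Define the Chebyshev
polynomials by ${\rm Ch}_k(z+1/z)=z^k+z^{-k}$. Let $X_k$ be
$\sum_j{\rm Ch}_k((t_j-N-a)/\sqrt{Na})$ minus its mean under $P_0$. The
recurrence relation is
\[
t\varphi_n=\sqrt{(n+1)(n+1+\alpha)}\,\varphi_{n+1}
+(2n+\alpha+1)\varphi_n+\sqrt{n(n+\alpha)}\,\varphi_{n-1}.
\]
For $n=N+O(1)$, multiplication by ${\rm Ch}_k((t-N-a)/\sqrt{Na})$
therefore sends $\varphi_n$ to $\varphi_{n+k}+\varphi_{n-k}$, up to
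coefficients $o(1)$.

On $\Phi_\kappa$, with $\kappa$ fixed, $X_k$ acts by changing one index
$\kappa_i+N-i$ by at most $k$. Only indices $N+O(1)$ can move to a free
place, and the diagonal contributions of the other indices are removed by
the centering. Multiplication of $s_\kappa$ by ${\sf p}_k$ raises one
index by $k$. So the matrix of $X_k$ in the basis $\Phi_\kappa$ converges
entrywise to the matrix, in the basis $s_\kappa$, of ${\sf p}_k$ plus its
adjoint $k\,\partial/\partial{\sf p}_k$. A given moment of the $X_k$
involves only finitely many entries. We now use the formal identities
\[
\ee^{\sum_ku_k({\sf p}_k+k\partial/\partial{\sf p}_k)}1
=\ee^{\frac12\sum_kku_k^2}\,\ee^{\sum_ku_k{\sf p}_k},\qquad
\langle F,\ee^{\sum_ku_k{\sf p}_k}\rangle=F|_{{\sf p}_k=ku_k}.
\]
They show that the moments under $P_0$ converge to those of independent
centred Gaussians $\chi_k$ of variance $k$. The moments under $P$
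converge to those generated by
\begin{equation}
\label{mgf}
\exp\frac12\Big\{\sum_kku_k^2-\sum_{i,j}b_{ij}\gamma^{-(i+j)/2}
\big(ij\,u_iu_j-(i+j)u_{i+j}\big)\Big\}.
\end{equation}
The quadratic form here is nonnegative. Indeed $\gamma>D^2$, symmetry and
(\ref{two}) give
\[
\sum_{i,j}ij\,b_{ij}\gamma^{-(i+j)/2}|u_iu_j|
\le\sum_jju_j^2\sum_i\beta_{ij}D^{-i-j}\le\sum_jju_j^2 .
\]
Thus (\ref{mgf}) belongs to a true Gaussian sequence $\chi'$.

Let $\mathcal F_n$ be the space of polynomials of degree at most $n$,
where the $k$th variable is given the degree $k$. For $N\ge n$ we can
write $\sum_{|\kappa|\le n}c_\kappa^N\Phi_\kappa=f_{n,N}(X)$ with
$f_{n,N}\in\mathcal F_n$. This is the orthogonal projection of $R$ on
$\{f(X):f\in\mathcal F_n\}$. The moments converge and the limiting Gram
matrix is invertible. Hence $f_{n,N}$ converges to the polynomial
$f_n\in\mathcal F_n$ determined by
\[
\mathbb E[f_n(\chi)f(\chi)]=\mathbb Ef(\chi'),\qquad f\in\mathcal F_n .
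\]
Each $f_n(\chi)$ is a projection of the next, and their $L^2$ norms are
bounded by (\ref{tail}). They converge in $L^2$ to a variable $R_\infty$
with $\mathbb ER_\infty=1$. For every polynomial $f$,
\[
\mathbb E[R_\infty f(\chi)^2]=\mathbb Ef(\chi')^2\ge0 .
\]
Polynomials are dense in $L^4$ of the Gaussian measure, so
$R_\infty\ge0$.

Under $P_0$ the sequence $X$ converges to $\chi$ in law, with all
moments. Therefore $\int|f_{n,N}(X)|P_0\to\mathbb E|f_n(\chi)|$. By
(\ref{tail}), this integral differs from $\|P\|=\int|R|P_0$ by at most
$C\theta^{-n}$. Letting $n\to\infty$, we obtain
$\|P\|\to\mathbb E|R_\infty|=1$.
\qed

\medskip
Our last topic is the amount of randomness that a superposition needs in
order to escape Corollary \ref{uniform}. We describe a configuration by
the numbers $\lambda_q=a+\ell_q$, which satisfy
\begin{equation}
\label{lambda}
N\le\lambda_0\le\cdots\le\lambda_{N-1}=M .
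\end{equation}
Let $T_q$ be the time of the $\lambda_q$th hop of the particle $q$. On
the matrix side, take a uniformly distributed Hermitian matrix with
spectrum $t$. Let $\xi_q$ be the largest eigenvalue of its upper left
block of size $q+1$, and let $\mathbb Q_t$ be the law of
$(\xi_0,\ldots,\xi_{N-1})$. By Baryshnikov's theorem \cite{Ba}, the
spectra of all the blocks are uniformly distributed on the interlacing
patterns with top row $t$. These form a polytope of volume
$|\Delta(t)|/\prod_{j<N}j!$. The following lemma is a version of
identities in \cite{NS,Sa,Wa,J10}, and we include a proof.

\begin{lemma}
\label{edge}
For every Borel set $A$, $\ \mathbb P[T\in A]=\int P(t)\,\mathbb Q_t(A)\,\dd t$.
\end{lemma}

\pf
Let $G_0=1$ and $G_b(s)=\int_0^sg_b$. A derivative of negative order
means a repeated integral from $0$. We claim that, for
$0\le s_0\le\cdots\le s_{N-1}$ and any nondecreasing $\lambda\ge0$,
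\[
\mathbb P[T_q\le s_q\text{ for all }q]
=u(\lambda;s):=\det[G_{\lambda_p}^{(q-p)}(s_q)]_{p,q=0}^{N-1}.
\]
The remaining number of hops $\lambda_p$ decreases by one at rate one if
$\lambda_p>\lambda_{p-1}$, where $\lambda_{-1}=0$. If $\lambda_0=0$, the
first row is $(1,0,\ldots,0)$, and both sides reduce to $N-1$ particles.
If $\lambda_0\ge1$, both sides vanish at $s_0=0$.

In the latter case, write $\sum_q\partial u/\partial s_q$ as the sum over
$p$ of the determinants with the row $p$ differentiated. Such a term
vanishes if $\lambda_p=\lambda_{p-1}$, because two rows agree. Otherwise,
by $G_b'=G_{b-1}-G_b$, it is the change of $u$ when $\lambda_p$ is
lowered by one. So $u$ solves the backward equation, and the claim
follows by induction on $N+\sum_p\lambda_p$. Under (\ref{lambda}), $T$
thus has the density $\det[g_{\lambda_p}^{(q-p)}(s_q)]$ on
$s_0<\cdots<s_{N-1}$.

The right hand side of the lemma corresponds to the signed density
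$\det[g_{\lambda_p}^{(N-1-p)}(t_j)]$ on patterns with increasing top row
$t$. Let $u_1<\cdots<u_{N-1}$ be the next row and $u_0=0$. Integrate
$t_j$ over $[u_{j-1},u_j]$ for $j<N$. The functions
$g_{\lambda_p}^{(N-2-p)}$ vanish at $0$ since $\lambda_p\ge N$. After
column additions, the $j$th column becomes
$g_{\lambda_p}^{(N-2-p)}(u_j)$, while the last column is unchanged.
Repeating this row by row leaves $\det[g_{\lambda_p}^{(q-p)}(\xi_q)]$.
\qed

\medskip
A superposition is a random $\lambda$ satisfying (\ref{lambda}), and its
ensemble $\bar P$ is the average of (\ref{P}). In the next theorem $a$
and $Y$ are deterministic parameters with $M=a+Y$.

\begin{theorem}
\label{random}
Let $a/N\to\gamma$ and $Y/N\to D\in(\sqrt\gamma,\infty)$. Let
$N^{1/3}\log N\le w=o(\sqrt N)$. Suppose that, with probability at least
$1/2$,
\begin{equation}
\label{tube}
|\lambda_q-a-qY/N|\le w\qquad\text{for all }q .
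\end{equation}
Then $\|\bar P\|\ge\ee^{cN/w^2}$ for large $N$. On the other hand, there
is a superposition with $\|\bar P\|=1$ which satisfies (\ref{tube}) for
$w=C\sqrt N$ with probability at least $1/2$.
\end{theorem}

\pf
In the last passage representation of TASEP \cite{J00},
\begin{equation}
\label{lpp}
T_q=\max_{p\le q}T_{p,q},
\end{equation}
where $T_{p,q}$ is the passage time across a rectangle with sides
$\lambda_p$ and $q-p+1$. For sides $i,j$ it is distributed as the largest
LUE eigenvalue. If $i$ and $j$ are both of order $N$, Theorem 2 of
\cite{LR} shows that it differs from $(\sqrt i+\sqrt j)^2$ by more than
$N^{1/3}\log N$ with probability at most $C\ee^{-c(\log N)^{3/2}}$.

Write $D_N=Y/N$, fix $x_0\in(\gamma/D^2,1)$, and let $q\ge x_0N$. By the
Cauchy--Schwarz inequality,
\[
\big(\sqrt{a+D_Np}+\sqrt{q-p+1}\big)^2
\le\tau_q:=(1+1/D_N)\big(a+D_N(q+1)\big).
\]
Equality holds at a real $p\in(0,q)$ for which $q-p$ is of order $N$.
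Rectangles with $q-p+1<\theta N$ can be enlarged to have this side equal
to $\lceil\theta N\rceil$. For small fixed $\theta$, the value
$(\sqrt i+\sqrt j)^2$ for them is still below $\tau_q-cN$. By
(\ref{tube}) and a union bound, $T$ belongs with probability at least
$1/3$ to
\[
A=\{\xi:\ |\xi_q-\tau_q|\le Cw\text{ for all }q\ge x_0N\}.
\]

We claim that $\mathbb Q_t(A)\le\ee^{-cN/w^2}$ for every $t$ with
distinct coordinates. Put $n=\lceil w^2\rceil$, and fit as many
consecutive windows of length $2n$ as possible into $[x_0N,N-1]$. Their
number is of order $N/w^2$. Condition on the whole pattern except the
$\xi_q$ interior to the windows. The windows become independent. In each
of them, the $\xi_q$ are the order statistics of $2n-1$ independent
uniform points between the two end values, conditioned to exceed given
lower bounds. This is an increasing event, so by the Harris inequality
the conditioning can only increase the median stochastically.

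We may suppose that the end values are as required by $A$. Since $\tau_q$
is affine, they differ by at least $n$, and $A$ forces the median to
exceed their mean by at most $2Cw$. Without conditioning, the median is
asymptotically normal about this mean, with a standard deviation of at
least $cw$. Each window therefore contributes a factor of at most $1-c$,
which proves the claim. Averaging Lemma \ref{edge}, we get
$1/3\le\|\bar P\|\ee^{-cN/w^2}$. As $N/w^2\to\infty$, the first assertion
follows.

For the second we use the superposition of \cite{NS}. Give equal weights
to all sequences $a\le\lambda_0\le\cdots\le\lambda_{N-2}\le M$. These
form a simple random walk bridge, so (\ref{tube}) holds for $w=C\sqrt N$
with probability at least $1/2$. Sum the determinant over
$\lambda_0,\lambda_1,\ldots$ in turn, using
$\sum_{b=a}^{b'}g_b'=g_{a-1}-g_{b'}$. Each time, the second term
reproduces the next row and drops out. The rows become
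$g_{a-1}^{(N-2)},\ldots,g_{a-1},g_M$. They span the functions
$t^r\ee^{-t}$ with $r=\alpha,\ldots,\alpha+N-2$ and $r=M-1$. Hence
$\bar P/P_0$ is a constant multiple of a Schur polynomial, and
$\bar P\ge0$.
\qed

\medskip
For a uniform initial density, the critical position
$\alpha=N(1-2\rho_-)/\rho_-^2$ separates the region of constant density,
on its left, from the rarefaction fan. Because we assume $\alpha\ge0$,
Corollary \ref{uniform} and Theorem \ref{random} concern $\rho_-<1/2$.
For $\rho_-=1/3,1/4,\ldots$ they combine with Theorem \ref{example} to
locate the threshold exactly. We have not treated the critical position
itself, nor the optimality of the threshold for other densities.

In conclusion, the integral formula of \cite{NS} holds for every initial
configuration, but its reading as a random matrix ensemble has a definite
range. Once a macroscopic profile with positive density at the front
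delays the current, every deterministic realization of it has a negative
mass exponential in $N^2$. Inside the fan, equally spaced particles give
an ensemble which is asymptotically a probability density. In the region
of constant density, positivity can be restored by randomizing the
initial condition on the scale $\sqrt N$, and on no smaller scale.

\end{document}
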